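\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SST}{\mathbb{C}_{\mathrm{SST}}}
\newcommand{\NS}{\mathbb{C}_{\mathrm{NS}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ms}{M^*}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}
{\LARGE\bf Sequential Forecasting under Stochastic Transitivity:\\[4pt]
A Statistical-Computational Gap}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Strong stochastic transitivity (SST) is a far weaker assumption on pairwise comparisons than the Bradley-Terry-Luce and Thurstone models, yet it permits estimation at nearly the same rate. We ask whether this generality has a computational price when each winning probability must be announced before the match is played. For a round robin among $n$ items, we show that the minimax mean-squared error over the SST class is of order $(\log n)/n$. Under the planted clique conjecture, however, every polynomial-time forecaster has error at least $n^{-2/3-o(1)}$. This lower bound holds already for noisy sorting, where the better item wins with a fixed probability. For that model we construct a polynomial-time forecaster with error $n^{-2/3}$ up to logarithmic factors, improving on the rate $n^{-1/2}$ of online matrix prediction. More generally, the best total error attainable in polynomial time over $d$ rounds of noisy sorting is $n d^{1/3}$ up to subpolynomial factors, against $n\log n$ with unlimited computation.
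\end{abstract}

\section{Introduction}

Outcomes of pairwise comparisons are collected in sports, in consumer research and in the evaluation of ranking systems, usually with the aim of learning the probability that one item beats another. The classical Bradley-Terry-Luce (BTL) and Thurstone models express this probability as a fixed function of a difference of scores. Shah, Balakrishnan, Guntuboyina and Wainwright~\cite{SBGW} studied the much larger class of strongly stochastically transitive (SST) matrices. They proved that a single round robin among $n$ items suffices to estimate any such matrix with mean-squared error $1/n$ up to logarithmic factors, which is the parametric rate. Their estimator searches over permutations, and the best rate that they obtained in polynomial time was $n^{-1/2}$. They asked whether a loss of this kind is unavoidable.

The first application named in that paper is the setting of betting odds. A bookmaker cannot wait for the end of the tournament: each probability has to be posted before the match, on the basis of earlier results. This paper studies the computational question in that form. We keep the matrix class, the data (at most one comparison per pair) and the squared loss of~\cite{SBGW}, and require in addition that the estimate of each entry depend only on the past.

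\paragraph{Our contributions:}
Theorem~\ref{ThmStat} shows that this requirement is statistically harmless, since the minimax rate over the SST class is $(\log n)/n$. Theorem~\ref{ThmHard} shows that, under the planted clique conjecture, no polynomial-time forecaster improves on $n^{-2/3}$ by a polynomial factor. The BTL and Thurstone models have no such barrier. To our knowledge, this is the first polynomial gap between the minimax risk and the polynomial-time risk over a class of exactly SST matrices to be derived by reduction from a standard hardness assumption. The hard instances lie in the noisy sorting subclass. Theorem~\ref{ThmAlg}, which requires most of the work, gives a polynomial-time forecaster that matches the lower bound on this subclass. It thereby determines the computational exponent for all season lengths that are polynomial in $n$.

Two limitations should be stated at once. Our lower bound uses the sequential protocol, so it does not settle the batch question of~\cite{SBGW}. For the full SST class, we locate the polynomial-time rate only between $n^{-2/3}$ and $n^{-1/2}$.

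\paragraph{Related work:}
For batch estimation of SST matrices, the polynomial-time rate was improved to $n^{-3/4}$ by Mao et al.~\cite{MPW}, and to $n^{-5/6}$ by Liu and Moitra~\cite{LM} and Pilliat et al.~\cite{PCV}; see~\cite{CV} for a survey. Shah et al.~\cite{SBW} used planted clique to limit the \emph{adaptivity} of efficient estimators, which does not separate worst-case risks. Batch noisy sorting can be solved efficiently on complete and on random comparison graphs~\cite{BM,MWR}, and Makarychev et al.~\cite{MMV} approximate the minimum feedback arc set of noisy comparisons on general graphs.

Sequential prediction against the best ranking is the online gambling problem of Abernethy~\cite{Abe}. Hazan, Kale and Shalev-Shwartz~\cite{HKS} gave a polynomial-time algorithm with regret $O(\sqrt{nT\log^3 n})$ over $T$ matches. For adversarial outcomes and absolute loss, this is nearly optimal even with unlimited computation. For the stochastic outcomes studied here, it gives the rate $n^{-1/2}$ in a round robin. We build on their semidefinite representation of rankings and on the matrix exponentiated gradient method~\cite{TRW}. Without noise, a total order can be learned sequentially in polynomial time with $O(n\log n)$ mistakes~\cite{GRS}. Planted clique has been used for lower bounds in statistics~\cite{BR,MW} and, for other comparator classes, in online learning~\cite{ACLR}; see also~\cite{ABH} for a reduction from its hypergraph version.

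\paragraph{Organization:}
Section~\ref{SecBack} sets up the problem, Section~\ref{SecMain} states the results, and Section~\ref{SecProofs} proves them. Section~\ref{SecDisc} lists open questions. Two supplementary bounds are derived in the appendix.

\section{Background and problem formulation}\label{SecBack}

\subsection{Stochastically transitive models}

Let $\Ms_{ij}=1-\Ms_{ji}$ be the probability that item $i$ beats item $j$, for $i,j\in[n]$. The matrix $\Ms$ belongs to the class $\SST$ if there is a permutation $\pi$ such that
\[
\Ms_{ik}\ge \Ms_{jk}\quad\text{for all $k$, whenever }\pi(i)<\pi(j).
\]
We then call $i$ better than $j$. For $\gamma\in(0,\frac12]$, the \emph{noisy sorting} class $\NS(\gamma)\subset\SST$ consists of the matrices with $\Ms_{ij}=\frac12+\gamma$ whenever $i$ is better than $j$. It is the basic example of the high signal-to-noise class of~\cite{SBGW}.

\subsection{Sequential forecasting}

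A \emph{match} is a pair $e=(i,j)$ with $i<j$. A \emph{round} is a possibly empty list of matches in which no item appears twice. A \emph{season of length $d$} is a sequence of $d$ rounds in which no match is repeated. The season is \emph{complete} if it contains every pair. The edges of the complete graph split into at most $n$ matchings, so any season can be completed with $n$ further rounds. We assume throughout that $d\le 2n$.

The pairings of a round are revealed when it begins, and its matches are then played one at a time. Before match $e$, the forecaster announces $p_e\in[0,1]$. It then observes $Y_e\sim\mathrm{Ber}(\Ms_e)$, drawn independently across matches. The risk of a possibly randomized forecaster $\Phi$ over a class $\mathbb{C}$ is
\begin{equation}\label{EqnRisk}
\Risk_d(\Phi,\mathbb{C})=\sup_{\Ms\in\mathbb{C}}\ \sup_{\text{seasons of length }d}\ \E\Big[\sum_e (p_e-\Ms_e)^2\Big].
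\end{equation}
Thus the season is fixed before play and may depend on $\Ms$, and future pairings are not disclosed. The forecaster knows $n$, $d$ and $\mathbb{C}$. In a complete season the forecasts fill a matrix, and the sum in~\eqref{EqnRisk} is half of its squared Frobenius distance from $\Ms$. The ratio $\Risk_{2n}/n^2$ is therefore directly comparable to the risk in~\cite{SBGW}.

\subsection{The planted clique conjecture}

Let $G(N,\frac12)$ be the uniform random graph on $N$ vertices. Let $G(N,\frac12,k)$ be obtained from it by adding all edges within a uniformly random set of $k$ vertices.

\begin{conjecture}\label{ConjPC}
For every $\kappa\in(0,\frac12)$ and every randomized polynomial-time test between $G(N,\frac12)$ and $G(N,\frac12,\lfloor N^{1/2-\kappa}\rfloor)$, the two error probabilities sum to more than $\frac12$ for all large $N$.
\end{conjecture}

\section{Main results}\label{SecMain}

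\subsection{The minimax risk}

We first determine what is possible with unlimited computation.

\begin{theorem}\label{ThmStat}
There are universal constants $c,C>0$ such that for all $\gamma\in(0,\frac12]$ and $\log_2 n\le d\le 2n$,
\[
c\,\gamma^2\, n\log n\ \le\ \inf_\Phi\Risk_d(\Phi,\NS(\gamma))\ \le\ \inf_\Phi\Risk_d(\Phi,\SST)\ \le\ C\,n\log n .
\]
\end{theorem}

The proof, in Section~\ref{SecPfStat}, uses standard tools, and the result serves as our benchmark. For the BTL and Thurstone models with bounded scores, the same upper bound is attained in polynomial time. Their logarithmic loss is exp-concave, so the online Newton method has regret $O(n\log n)$~\cite{HAK}, and Pinsker's inequality converts this to squared error.

\subsection{A lower bound for polynomial-time forecasters}

\begin{theorem}\label{ThmHard}
Assume Conjecture~\ref{ConjPC}, and fix a rational $\gamma\in(0,\frac16]$ and any $\epsilon>0$. Every polynomial-time forecaster $\Phi$ satisfies
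\[
\Risk_d(\Phi,\SST)\ \ge\ \Risk_d(\Phi,\NS(\gamma))\ \ge\ n\,d^{1/3-\epsilon}
\]
for all large $n$ and all $d\in[n^\epsilon,2n]$. For $d=2n$, this remains true when only complete seasons are allowed.
\end{theorem}

The proof is in Section~\ref{SecPfHard}. When two clubs of $m$ items meet, a planted clique can conceal about $m$ pairs in which the apparently weaker item is the better one. Placing such fixtures on disjoint sets of items yields a total error of only $n$, and hence no gap. However, the concealed pairs involve only $\sqrt m$ items. If just these items retire, each club can play $\sqrt m$ fixtures. We arrange the fixtures in a grid, with time running along one diagonal and strength along the other, so that all of them are consistent with a single ranking.

\subsection{An optimal polynomial-time forecaster}

The method of Hazan et al.~\cite{HKS} has risk $O(n\sqrt d\,\log^2 n)$ over $\SST$; see Appendix~\ref{AppSqrt}. One might suspect that $\sqrt d$ is the truth and that Theorem~\ref{ThmHard} is loose. For noisy sorting, the opposite holds.

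\begin{theorem}\label{ThmAlg}
For every $\gamma\in(0,\frac12]$, there are a polynomial-time forecaster $\Phi$ and a constant $C_\gamma$ such that
\[
\Risk_d(\Phi,\NS(\gamma))\ \le\ C_\gamma\, n\,d^{1/3}\log^6 n\qquad\text{for all }d\le 2n .
\]
\end{theorem}

This theorem is unconditional, and Appendix~\ref{AppGamma} shows that $\gamma$ need not be known. For a season of $T=nd/2$ matches, it replaces $\sqrt{nT}$ by $n^{2/3}T^{1/3}$. Taking $d=2n$ and a fixed $\gamma$ as in Theorem~\ref{ThmHard}, the three theorems give the following orders for $\Risk_{2n}/n^2$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & unlimited computation & polynomial time, under Conjecture~\ref{ConjPC}\\ \hline
$\NS(\gamma)$ & $(\log n)/n$ & $n^{-2/3+o(1)}$\\
$\SST$ & $(\log n)/n$ & between $n^{-2/3-o(1)}$ and $n^{-1/2+o(1)}$
\end{tabular}
\end{center}

The forecaster, given in Section~\ref{SecPfAlg}, cuts the season into phases of $D$ rounds. After each phase it determines in hindsight the better item in all but about $n$ of the matches, and updates a semidefinite relaxation of the ranking with these cleaned results. During a phase it learns from raw outcomes only for items on which it has visibly made about $\sqrt D$ mistakes. The mistakes that it does not react to are therefore spread over many items, and correcting them uses up a proportionate amount of an entropy potential. The potential starts at about $n$, and each unit pays for about $\sqrt D$ mistakes. The total error is thus about $nd/D+n\sqrt D$, and we take $D\approx d^{2/3}$.

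\section{Proofs of main results}\label{SecProofs}

The letter $C$ denotes constants that may differ between occurrences, and we take $n$ to exceed a suitable universal constant. We set $\sign(0)=1$.

\subsection{Proof of Theorem~\ref{ThmStat}}\label{SecPfStat}

\subsubsection{Proof of upper bound}

By Gao and Wellner~\cite[Theorem 1.1]{GW}, the coordinatewise monotone functions from $[0,1]^2$ to $[0,1]$ have $L^2$ metric entropy at most $C\delta^{-2}\log^2(1/\delta)$ at scales $\delta\le\frac12$. Identify matrices with step functions and take a union over the $n!$ orderings, as in~\cite{SBGW}. With $\delta^2=(\log n)/n$, this gives a set $\mathcal N\subset[0,1]^{n\times n}$ with $\log|\mathcal N|\le Cn\log n$ such that each $\Ms\in\SST$ is within squared Frobenius distance $n\log n$ of some $M\in\mathcal N$.

The squared loss on $[0,1]$ is $\frac12$-exp-concave. Hence exponential weights over $\mathcal N$ guarantees, for every outcome sequence and every $M\in\mathcal N$~\cite[Section 3.3]{CL},
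\begin{equation}\label{EqnEW}
\sum_e(p_e-Y_e)^2\le\sum_e(M_e-Y_e)^2+2\log|\mathcal N| .
\end{equation}
Taking expectations and cancelling the variances of the $Y_e$, we obtain
\[
\E\sum_e(p_e-\Ms_e)^2\le\sum_e(M_e-\Ms_e)^2+2\log|\mathcal N|\le Cn\log n .
\]

\subsubsection{Proof of lower bound}

Start with one group of $n_0=2^{\lfloor\log_2n\rfloor}$ items. In each round, pair off the items within each group, and let a fair coin choose the better item of each pair. Then split each group in two, placing all of the chosen items above all of the others. After $\log_2n_0$ rounds, this defines a random season and a consistent ranking. The coin of a match is independent of everything seen before that match, so the match contributes expected loss at least $\gamma^2$. There are $\frac{n_0}2\log_2n_0$ matches, which proves the bound. The middle inequality of the theorem follows from $\NS(\gamma)\subset\SST$.

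\subsection{Proof of Theorem~\ref{ThmHard}}\label{SecPfHard}

Choose a rational $\kappa\in(0,\frac12)$ with $\frac{1/2-\kappa}{3/2+\kappa}>\frac13-\epsilon$. For an integer $m$, put $k=\lfloor(2m)^{1/2-\kappa}\rfloor$ and $J=\lfloor m/k\rfloor$. Let $m=m(d)$ be the largest integer for which $8Jm\le d$. Then
\begin{equation}\label{EqnParam}
m\asymp d^{\frac1{3/2+\kappa}}\qquad\text{and}\qquad k\asymp d^{\frac{1/2-\kappa}{3/2+\kappa}} .
\end{equation}

\subsubsection{Construction of the season}

Since $4Jm\le n$, we can form $\lfloor n/(4Jm)\rfloor\ge1$ disjoint leagues. Each league has $J$ home clubs and $J$ away clubs, with $2m$ items per club. Home items have smaller indices than away items.

In each league, home club $a$ meets away club $b$ in the \emph{fixture} $(a,b)$, which is held at stage $a+b-1$. A club has at most one fixture per stage. Each of the two clubs fields its $m$ lowest-numbered members that have not retired, and all $m^2$ matches between them are played in $m$ rounds. After the fixture, a uniformly random set of $k$ of its $2m$ participants retires. A club loses at most $Jk\le m$ members in all, so it can always field $m$ items.

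The season uses $(2J-1)m\le d/4$ rounds. We pad it with empty rounds, after completing it if $d=2n$. The number of fixtures is at least
\begin{equation}\label{EqnFixtures}
\frac{n}{8Jm}\,J^2\ \ge\ \frac n{16k}.
\end{equation}

\begin{lemma}\label{LemGrid}
For any choice of the retiring sets, there is a ranking with the following property. In every match of every fixture, the home item is the better one if and only if both items retire after that fixture.
\end{lemma}

We prove the lemma at the end of this subsection. Let $\Ms\in\NS(\gamma)$ be the matrix of this ranking.

\subsubsection{The reduction}

Suppose that a polynomial-time forecaster has risk below $nd^{1/3-\epsilon}$ over $\NS(\gamma)$ for infinitely many $n$, each with some $d\in[n^\epsilon,2n]$. By~\eqref{EqnParam} and~\eqref{EqnFixtures}, for all large such $n$, its expected loss on a uniformly chosen fixture is at most $\gamma^2k^2/10^4$.

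Given a graph $G$ on $N=2m$ vertices, choose a fixture uniformly at random, and simulate the season up to the end of its stage. For all other fixtures, draw the retiring sets, and then draw the outcomes according to Lemma~\ref{LemGrid}. For the chosen fixture, identify the home and away participants with the two halves of the vertex set of $G$. Let home item $i$ beat away item $j$ with probability $\frac12+\gamma$ if $ij$ is an edge, and with probability $\frac12-3\gamma$ otherwise.

Mark a match $e$ of the chosen fixture if $p_e>\frac12$. Let $S'$ and $T'$ be the sets of home and away participants that have at least $k/6$ marked matches. The test declares that a clique is present if
\begin{equation}\label{EqnCert}
|S'|,|T'|\ge k/4\quad\text{and at least three quarters of the pairs in $S'\times T'$ are edges of $G$.}
\end{equation}

Suppose first that $G\sim G(N,\frac12)$. For $s,t\ge k/4$ we have $st\ge k(s+t)/8$. By Hoeffding's inequality, the probability that any two sets satisfy~\eqref{EqnCert} is therefore at most
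\[
\sum_{s,t\ge k/4}m^{s+t}e^{-st/8}\ \le\ \sum_{s,t\ge k/4}\big(me^{-k/64}\big)^{s+t}=o(1).
\]

Now suppose that $G\sim G(N,\frac12,k)$. Given the clique, the simulated outcomes of the chosen fixture are independent. The home item wins with probability $\frac12+\gamma$ inside the clique, and with probability $\frac12(\frac12+\gamma)+\frac12(\frac12-3\gamma)=\frac12-\gamma$ elsewhere. The retiring set of a fixture affects the pairings only at later stages. Hence the simulation has exactly the law of our construction up to the end of the chosen stage, with the clique as the retiring set.

Let $S$ and $T$ be the home and away parts of the clique. Both have size at least $k/3$ with probability $1-o(1)$. Call a match wrong if it is marked but outside $S\times T$, or unmarked but inside $S\times T$. A wrong match has loss at least $\gamma^2$. By Markov's inequality, there are at most $k^2/1000$ wrong matches with probability at least $0.9$. Each item of $S\triangle S'$ is in at least $k/6$ wrong matches, so that $|S\triangle S'|\le0.006k$. Consequently $|S'|\ge k/4$ and $|S\cap S'|\ge0.98|S'|$. The same holds for $T'$, and~\eqref{EqnCert} follows.

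Finally, on input $G$, run this test for each of the polynomially many pairs $(n,d)$ with $n^\epsilon\le d\le2n$ and $2m(d)=N$, and accept if any run accepts. The bound under $G(N,\frac12)$ covers all runs at once. The sum of the errors is then at most $0.1+o(1)$ for infinitely many $N$, contradicting Conjecture~\ref{ConjPC}.

\paragraph{Proof of Lemma~\ref{LemGrid}:}
An item that retires after fixture $(a,b)$ receives the score $a-b+\frac14$ if it is a home item, and $a-b-\frac14$ if it is an away item. Home items that never retire receive $-\infty$, and away items that never retire receive $+\infty$. Rank the items by decreasing score, breaking ties and placing unused items arbitrarily.

Consider fixture $(a,b)$. A home participant that survives it either retires after a fixture $(a,b')$ with $b'>b$ or never retires, so its score is at most $a-b-\frac34$. An away participant that survives it either retires after a fixture $(a',b)$ with $a'>a$ or never retires, so its score is at least $a-b+\frac34$. The home item of a match thus has the higher score when both items retire after $(a,b)$, and a strictly lower score otherwise.

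\subsection{Proof of Theorem~\ref{ThmAlg}}\label{SecPfAlg}

For $e=(i,j)$, let $s_e=1$ if $i$ is better than $j$, and $s_e=-1$ otherwise. The variable $y_e=2Y_e-1$ has mean $2\gamma s_e$. Our forecaster guesses $s_e$ and announces $\frac12\pm\gamma$ accordingly. Its loss is then at most its number of wrong guesses.

\subsubsection{Auxiliary results}

The first lemma cleans the results of a phase in hindsight. The graph of a phase is chosen by the adversary, so the lemma must hold for every graph.

\begin{lemma}\label{LemBatch}
There is a randomized polynomial-time algorithm with the following property. For every $\Ms\in\NS(\gamma)$ and every fixed set $E$ of matches, it takes $\gamma$ and $(y_e)_{e\in E}$ and returns signs $\hat s_e$ with
\[
\E\big|\{e\in E:\hat s_e\ne s_e\}\big|\le C\gamma^{-2}\,n\log^6n .
\]
\end{lemma}

The next two lemmas adapt tools from~\cite{HKS,TRW}. For $N$ items, let $\ell=\lceil\log_2(2N)\rceil$, and let $\K_N$ be the set of positive semidefinite $2N\times2N$ matrices $X$ with
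\[
X_{vv}\le\ell\quad\text{for all }v,\qquad |X_{i,N+j}|\le1\quad\text{for all }i,j\in[N].
\]
For $e=(i,j)$, write $X(e)=X_{i,N+j}=\ip{L_e}X$. Here $L_e$ has entries $\frac12$ at positions $(i,N+j)$ and $(N+j,i)$, and zeros elsewhere.

\begin{lemma}\label{LemGram}
For any $2N$ distinct reals $u_1,\dots,u_N,v_1,\dots,v_N$, there is an $X\in\K_N$ with $X_{i,N+j}=\sign(u_i-v_j)$ for all $i,j$. In particular, for every ranking there is an $X^*\in\K_N$ with $X^*(e)=s_e$ for all $e$.
\end{lemma}

For positive definite $Z\in\K_N$ and symmetric $A$, define the relative entropy and the associated update by
\[
H(X,Z)=\tr(X\log X-X\log Z-X+Z),\qquad U(Z,A)=\argmin_{X\in\K_N}\big\{H(X,Z)-\ip AX\big\}.
\]
The relative entropy is nonnegative. Every $X\in\K_N$ has trace at most $2N\ell$, so that
\begin{equation}\label{EqnRadius}
H(X,I)\le2N\ell\log(2N\ell)+2N\le CN\log^2N .
\end{equation}

\begin{lemma}\label{LemMirror}
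The matrix $Z^+=U(Z,A)$ is positive definite, and every $X\in\K_N$ satisfies
\begin{subequations}
\begin{equation}\label{EqnThree}
\ip A{X-Z^+}\le H(X,Z)-H(X,Z^+)-H(Z^+,Z).
\end{equation}
Suppose further that $A=\sum_{e\in B}a_eL_e$, where $|a_e|\le a$, each item is in at most $\Delta$ matches of $B$, and $a\Delta\le1$. Then
\begin{align}
\ip A{X-Z}&\le H(X,Z)+\tfrac12a^2\Delta\ell|B|,\label{EqnGibbs}\\
\ip A{X-Z}&\le H(X,Z)-H(X,Z^+)+\tfrac12a^2\Delta\ell|B|.\label{EqnRegret}
\end{align}
\end{subequations}
\end{lemma}

We first deduce the theorem. Lemmas~\ref{LemGram} and~\ref{LemMirror} are proved at the end of this subsection, and Lemma~\ref{LemBatch} in Section~\ref{SecPfBatch}.

\subsubsection{The forecaster}

Take $N=n$, and set
\[
D=\lceil d^{2/3}\rceil,\qquad h=\frac{\sqrt{D\log n}}{\gamma},\qquad \eta=\frac1{4\ell h},\qquad \hat y_e=\frac{y_e}{2\gamma}.
\]
Cut the season into $\lceil d/D\rceil$ phases of at most $D$ rounds. Phase $k$ begins with a matrix $Z_k$, where $Z_1=I$. At the start of the phase, a working matrix $X$ is set to $Z_k$, and each item has a counter set to zero. An item is \emph{alert} in a round if its counter exceeds $2h$ when the round begins. A match is \emph{quiet} if neither of its items is alert, and \emph{active} otherwise.
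\begin{enumerate}
\item For a quiet match $e$, guess $\sigma_e=\sign Z_k(e)$. After the match, add $(1-\sigma_e\hat y_e)/2$ to the counters of both items.
\item For an active match $e$, guess $\sign X(e)$. After each round, replace $X$ by $U(X,\eta\sum_e\hat y_eL_e)$, where the sum is over the active matches of that round.
\item After the phase, apply Lemma~\ref{LemBatch} to the set $E_k$ of all its matches. Discard $X$, and put $Z_{k+1}=U(Z_k,\eta\sum_{e\in E_k}\hat s_eL_e)$.
\end{enumerate}
Every update is a convex program of polynomial size.\footnote{We write the proof for exact solutions. Inequality~\eqref{EqnThree} with $X=I$ shows that $H(I,Z)$ is polynomially bounded for all iterates $Z$, so their eigenvalues are at least $e^{-\mathrm{poly}(n)}$. Polynomially many bits of accuracy therefore preserve Lemma~\ref{LemMirror} up to a negligible additive error.}

\subsubsection{Analysis of one phase}

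Condition on the earlier phases, and define
\[
\Loss_k(X)=\sum_{e\in E_k}\big(1-s_eX(e)\big),\qquad V_k=\min_{X\in\K_n}\Big\{\Loss_k(X)+\frac{H(X,Z_k)}\eta\Big\}.
\]
Each term of $\Loss_k$ is nonnegative on $\K_n$. Let $X^\circ$ attain the minimum. It does not depend on the outcomes of phase $k$. We claim that
\begin{equation}\label{EqnPhase}
\E[\text{number of wrong guesses in phase }k]\le4V_k+C_\gamma .
\end{equation}

Let $B$ be the set of quiet matches that are guessed wrongly. A counter increment has conditional mean $\ind{\sigma_e\ne s_e}$ and ranges over an interval of length $1/(2\gamma)$. Let $\mathcal G$ be the event that, after every round, each counter is within $h$ of the number of matches of $B$ played so far by its item. The Azuma--Hoeffding inequality gives
\[
\Prob[\mathcal G^c]\le2nD\,e^{-8\gamma^2h^2/D}\le4n^{-6}.
\]
On $\mathcal G$, each item is in at most $3h+1\le4h$ matches of $B$, and each item that becomes alert is in at least $h$ of them.

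\paragraph{Quiet matches:}
On $\mathcal G$, apply~\eqref{EqnGibbs} with $A=\eta\sum_{e\in B}s_eL_e$ and $\Delta=4h$. Since $s_eZ_k(e)\le0$ for $e\in B$, we obtain
\[
\eta\big(|B|-\Loss_k(X^\circ)\big)\le\ip A{X^\circ-Z_k}\le H(X^\circ,Z_k)+\tfrac12\eta|B| .
\]
Therefore $|B|\le2V_k$ on $\mathcal G$.

\paragraph{Active matches:}
On $\mathcal G$, at most $2|B|/h\le4V_k/h$ items become alert. The number $T_a$ of active matches is then at most $4V_kD/h$. Let $X_e$ be the working matrix at the time of match $e$. Apply~\eqref{EqnRegret} to each round, with $\Delta=1$ and $a=\eta/(2\gamma)\le1$, and sum over the phase:
\[
\sum_{e\text{ active}}\hat y_e\big(X^\circ(e)-X_e(e)\big)\le\frac{H(X^\circ,Z_k)}\eta+\frac{T_a}{32\gamma^2h}.
\]
On $\mathcal G$, the last term is at most $V_kD/(8\gamma^2h^2)\le V_k$. Both $X_e$ and the event that $e$ is active are determined before $e$ is played, so $\hat y_e$ may be replaced by $s_e$ in expectation. Bounding $T_a$ by $n^2$ on $\mathcal G^c$, we find that
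\[
\E\sum_{e\text{ active}}\big(1-s_eX_e(e)\big)\le\Loss_k(X^\circ)+\frac{H(X^\circ,Z_k)}\eta+V_k+C_\gamma=2V_k+C_\gamma .
\]
Each wrong guess contributes at least one to the left side. Adding $\E|B|\le2V_k+1$ proves~\eqref{EqnPhase}.

\subsubsection{Summing over phases}

Let $r_k$ be the number of matches of $E_k$ with $\hat s_e\ne s_e$, and let $\hat\Loss_k$ be defined like $\Loss_k$ with $\hat s$ in place of $s$. Then $|\hat\Loss_k-\Loss_k|\le2r_k$ on $\K_n$, and $\Loss_k(X^*)=0$. Inequality~\eqref{EqnThree} with $X=X^*$ reads
\[
\hat\Loss_k(Z_{k+1})+\frac{H(Z_{k+1},Z_k)}\eta\le\hat\Loss_k(X^*)+\frac{H(X^*,Z_k)-H(X^*,Z_{k+1})}\eta .
\]
The matrix $Z_{k+1}$ is feasible in the definition of $V_k$, and hence
\[
V_k\le4r_k+\frac{H(X^*,Z_k)-H(X^*,Z_{k+1})}\eta .
\]
We now sum over $k$ and use~\eqref{EqnPhase}, Lemma~\ref{LemBatch} and~\eqref{EqnRadius}. The expected number of wrong guesses in the season is at most
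\[
C_\gamma\Big(\Big\lceil\frac dD\Big\rceil n\log^6n+n\sqrt D\,\log^{7/2}n\Big)\le C_\gamma\,n\,d^{1/3}\log^6n ,
\]
as the theorem asserts.

\paragraph{Proof of Lemma~\ref{LemGram}:}
Sort the $2N$ numbers in decreasing order, and write their positions $0,\dots,2N-1$ as strings of $\ell$ bits. Let $\{f_w\}$ be orthonormal vectors indexed by binary strings. If $u_i$ has string $x$ and $v_j$ has string $x'$, assign to them the vectors
\[
\sum_{t=1}^\ell(-1)^{x_t}f_{x_1\cdots x_t}\qquad\text{and}\qquad\sum_{t=1}^\ell f_{x'_1\cdots x'_{t-1}(1-x'_t)} .
\]
Both have squared norm $\ell$. They share exactly one basis vector, which corresponds to the first position at which $x$ and $x'$ differ. Their inner product is therefore $\sign(u_i-v_j)$, and we take $X$ to be the Gram matrix. For a ranking $\pi$, use $u_i=-\pi(i)$ and $v_j=\frac12-\pi(j)$.

\paragraph{Proof of Lemma~\ref{LemMirror}:}
At a singular matrix, the objective has derivative $-\infty$ in the direction of $I\in\K_N$. Thus $Z^+$ is positive definite, and first-order optimality gives $\ip A{X-Z^+}\le\ip{\log Z^+-\log Z}{X-Z^+}$. The right side equals that of~\eqref{EqnThree}.

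Each row of $A$ has $\ell_1$ norm at most $a\Delta/2\le1$, so $e^A\preceq I+A+A^2$. Nonnegativity of $H(X,e^{\log Z+A})$ and the Golden--Thompson inequality yield
\[
\ip AX-H(X,Z)\le\tr e^{\log Z+A}-\tr Z\le\tr(Ze^A)-\tr Z\le\ip AZ+\tr(ZA^2).
\]
The entries of $Z$ are at most $\ell$ in absolute value, whence
\[
\tr(ZA^2)\le\ell\sum_v\Big(\sum_u|A_{uv}|\Big)^2\le\ell\cdot\frac{a\Delta}2\cdot a|B| .
\]
This proves~\eqref{EqnGibbs}. Adding~\eqref{EqnGibbs} at $X=Z^+$ to~\eqref{EqnThree} gives~\eqref{EqnRegret}.

\subsection{Proof of Lemma~\ref{LemBatch}}\label{SecPfBatch}

We regard the matches as the edges of a simple graph.

\subsubsection{Reduction to a halving step}

We begin by turning each outcome into several weaker independent ones, as in the graph cloning of~\cite{BBH}. Put $r=3\lceil\log_2n\rceil$ and $\theta=2\gamma/r$. Let $P_\pm$ be the law of $r$ independent signs with mean $\pm\theta$. Pointwise,
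\[
\frac{|P_+-P_-|}{P_++P_-}\le\tanh\big(r\tanh^{-1}\theta\big)\le r\theta=2\gamma .
\]
Hence $\frac12(P_++P_-)+\frac{y}{4\gamma}(P_+-P_-)$ is a probability distribution for $y=\pm1$, and it has polynomially many atoms. Sampling from it with $y=y_e$ produces a vector whose law is exactly $P_{s_e}$. We thus obtain $r$ independent copies of the data, in each of which edge $e$ carries a sign with mean $\theta s_e$.

We show below that, for any fixed $E$ with $|E|>n$, three copies suffice to assign signs to at least half of $E$ with at most $C\theta^{-2}n\log^3n$ errors in expectation. Apply this step repeatedly to the unassigned edges, with fresh copies each time. After at most $\lceil\log_2n\rceil$ steps, at most $n$ edges remain, and we assign their signs arbitrarily. The lemma follows.

\subsubsection{The halving step}

Let $D=\lceil|E|/n\rceil$, so that $D\ge2$ and $|E|\le nD\le2|E|$. Split each item $v$ into $\lceil\deg(v)/D\rceil$ vertices of degree at most $D$, ranked consecutively. After adding isolated vertices, we have a simple graph on $N=3n$ vertices with maximum degree at most $D$ and the same signs $s_e$. In each of the three stages below, $\hat y_e$ denotes $1/\theta$ times a fresh copy of the observation, so that $\E\hat y_e=s_e$.

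\paragraph{Stage 1: a rough orientation.}
Let $\hat X$ maximize $\sum_e\hat y_eX(e)$ over $\K_N$. Put $\sigma_e=\sign\hat X(e)$ and $z_e=\ind{\sigma_e\ne s_e}$. With $W=\sum_e(\hat y_e-s_e)L_e$, the optimality of $\hat X$ gives
\[
\sum_ez_e\le\sum_es_e\big(X^*(e)-\hat X(e)\big)\le\ip W{\hat X-X^*}\le4N\ell\,\|W\|_{\mathrm{op}} .
\]
We have $|\hat y_e-s_e|\le2/\theta$ and $\sum_eL_e^2\preceq\frac D4I$. The matrix Hoeffding inequality~\cite[Theorem 1.3]{Tro} then gives $\Prob[\|W\|_{\mathrm{op}}\ge t]\le4Ne^{-t^2\theta^2/(8D)}$. Thus, with probability at least $1-n^{-2}$,
\[
\sum_ez_e\le C\theta^{-1}n\sqrt D\,\log^{3/2}n .
\]

\paragraph{Stage 2: removing vertices with many errors.}
The variable $(1-\sigma_e\hat y_e)/2$ has mean $z_e$. Summing it over the edges at a vertex estimates the number of errors there. By Hoeffding's inequality, with probability at least $1-n^{-2}$, all of these estimates are accurate to $C\theta^{-1}\sqrt{D\log n}$. Set aside the edges at the $\lfloor n/8\rfloor$ vertices with the largest estimates. One of these vertices has at most $2\sum_ez_e/\lfloor n/8\rfloor$ errors. Consequently, with probability at least $1-2n^{-2}$,
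\begin{equation}\label{EqnDeg}
\text{every vertex meets at most $h_0=C\theta^{-1}\sqrt D\,\log^{3/2}n$ remaining edges with $z_e=1$.}
\end{equation}
The complementary event contributes at most one error in expectation. From now on, we condition on the first two stages and assume~\eqref{EqnDeg}.

\paragraph{Stage 3: accepting nearly correct sets.}
Give each vertex a row copy and a column copy. Let each remaining edge join the row of its presumed worse endpoint, according to $\sigma$, to the column of its presumed better endpoint. Put $\hat z_e=(1-\sigma_e\hat y_e)/2$, using the third copy of the data, and $\beta=\theta/(8D\log n)$. For a set of edges $F$, write $z(F)$ and $\hat z(F)$ for the corresponding sums. Repeat the following until no edges remain.
\begin{enumerate}
\item While some row or column has positive degree less than $D/48$, set aside its edges.
\item If edges remain, then for each row $i$ of positive degree, let $F_i$ consist of all remaining edges at the columns adjacent to $i$. Draw such a row with probability proportional to $e^{-\beta\hat z(F_i)}$. Output $\hat s_e=\sigma_e$ on its set $F_i$, and delete these edges.
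\end{enumerate}
Stage~2 sets aside at most $nD/8$ edges, and Stage~3 at most $6n\cdot D/48=nD/8$. At least half of $E$ therefore receives a sign. The graph is simple, so $(D/48)^2\le|F_i|\le D^2$. In particular, there are at most $K=48^2n/D$ draws.

\subsubsection{Analysis of the third stage}

Let $F^{(t)}$ be the set selected at draw $t$. Let $F_*^{(t)}$ be the set $F_{i^*}$ at that time, where $i^*$ is the best row of positive degree in the true ranking. We claim that
\begin{equation}\label{EqnTop}
z(F_*^{(t)})\le h_0^2 .
\end{equation}
Indeed, suppose that an edge of $F_{i^*}$, from row $i$ to column $j$, is an error. Then $i$ is better than $j$, so $i^*$ is better than $j$, and the edge from $i^*$ to $j$ is an error too. By~\eqref{EqnDeg}, there are at most $h_0$ such columns, and each meets at most $h_0$ errors.

A nearly correct set is thus always available. It remains to control the bias that comes from using the same observations at every draw. Let $\tau$ denote the sequence of selected rows. Together with the true ranking, which is fixed, it determines all of the sets $F^{(t)}$ and $F_*^{(t)}$.

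\begin{lemma}\label{LemStable}
Let $w_e=\hat z_e-z_e$. For each edge $e$ and each function $g$ of $\tau$ with values in $[0,K]$,
\[
\big|\E[w_e\,g(\tau)]\big|\le\frac1\theta\Big(\frac2D\,\E[g(\tau)]+\frac{4K}{n^4}\Big).
\]
\end{lemma}

A draw with weights $e^{-\beta x_i}$ among at most $3n$ numbers $x_i$ has mean at most $\min_ix_i+\beta^{-1}\log(3n)$. Combining this fact with~\eqref{EqnTop} gives
\[
\E\sum_tz(F^{(t)})\le Kh_0^2+\frac{K\log(3n)}\beta+\sum_e\E[w_eg_e^*]-\sum_e\E[w_eg_e],
\]
where $g_e^*$ and $g_e$ count the draws $t$ with $e\in F_*^{(t)}$ and $e\in F^{(t)}$, respectively. Both $\sum_eg_e^*$ and $\sum_eg_e$ are at most $KD^2$. By Lemma~\ref{LemStable}, each of the last two sums in the display is at most $6KD/\theta$ in absolute value. Substituting the values of $K$, $h_0$ and $\beta$ bounds the right side by $C\theta^{-2}n\log^3n$, which completes the halving step.

\paragraph{Proof of Lemma~\ref{LemStable}:}
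The argument follows the privacy analysis of greedy set cover by Gupta et al.~\cite{GLMRT}. The use of such stability to control adaptive bias is due to Dwork et al.~\cite{DFHPRR}.

Condition on $\hat z_{e'}$ for all $e'\ne e$. The variable $\hat z_e$ takes two values, which differ by $1/\theta$. Let $\Prob_0$ and $\Prob_1$ be the laws of $\tau$ given the smaller and the larger value. Put $b=\beta/\theta=1/(8D\log n)$ and $\chi_t=\ind{e\in F^{(t)}}$. Let $q_t$ be the conditional probability under $\Prob_0$ that $\chi_t=1$, given the earlier draws, and let $Q=\sum_tq_t$. Selected edges are deleted, so $\sum_t\chi_t\le1$. The likelihood ratio satisfies
\[
\Lambda=\frac{\Prob_1(\tau)}{\Prob_0(\tau)}=\prod_t\frac{e^{-b\chi_t}}{1-q_t+q_te^{-b}}\in\big[e^{-b},\,e^{bQ}\big],
\]
because each denominator lies in $[e^{-bq_t},1]$.

Under $\Prob_0$, the conditional mean of $4^{-\chi_t}$ is $1-\frac34q_t\le e^{-3q_t/4}$. The partial products of $4^{-\chi_t}e^{3q_t/4}$ therefore form a supermartingale, and $\E_0[e^{3Q/4}]\le4$. If $Q\le8\log n$, then $|\Lambda-1|\le2/D$. Otherwise, $|\Lambda-1|\le e^{Q/4}\le n^{-4}e^{3Q/4}$. It follows that
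\[
|\E_1g-\E_0g|\le\frac2D\,\E_0g+\frac{4K}{n^4}.
\]
Let $\omega$ be the probability of the larger value of $\hat z_e$. Then $\E[w_eg]=\theta^{-1}\omega(1-\omega)(\E_1g-\E_0g)$ and $(1-\omega)\E_0g\le\E g$. Averaging over the other edges proves the lemma.

\section{Discussion}\label{SecDisc}

When probabilities must be announced in advance, replacing a parametric model by stochastic transitivity leaves the statistical rate nearly parametric. Under the planted clique conjecture, it worsens the rate attainable in polynomial time by a power of $n$, and for noisy sorting we have identified that power. In this model the gap needs both noise and sequential play. It disappears without noise~\cite{GRS}, and by Lemma~\ref{LemBatch} it disappears in hindsight.

The main remaining question is the exponent for the full SST class. Our counters, and the third stage of Lemma~\ref{LemBatch}, detect rare errors as small shifts from a common noise level. In a general SST matrix, small variations of the probabilities can conceal such shifts. It would also be of interest to extend Theorem~\ref{ThmAlg} to schedules that react to outcomes or are not organized in rounds. In the other direction, our lower bound relies on future pairings being undisclosed, and we do not know whether a gap persists when the whole season is announced in advance.

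\appendix

\section{The square-root bound for the full SST class}\label{AppSqrt}

We record how the method of~\cite{HKS} applies to $\Ms\in\SST$. For each $t\in[0,1]$, the sets $\{j:\Ms_{ij}>t\}$ are nested as $i$ varies. Hence $2\cdot\ind{\Ms_{ij}>t}-1=\sign(u_i-v_j)$ for suitable distinct reals $u_i$ and $v_j$. Averaging the matrices of Lemma~\ref{LemGram} over $t$ gives an $X^*\in\K_n$ with $X^*(e)=2\Ms_e-1$.

Start from $X=I$ and announce $p_e=(1+X(e))/2$. After each round, replace $X$ by $U(X,\eta\sum_e(Y_e-p_e)L_e)$, where $\eta=d^{-1/2}$ and the sum is over that round. Summing~\eqref{EqnRegret}, taking expectations and using~\eqref{EqnRadius}, we obtain
\[
2\,\E\sum_e(p_e-\Ms_e)^2\le\frac{H(X^*,I)}\eta+\frac{\eta\ell nd}4\le Cn\sqrt d\,\log^2n .
\]

\section{Unknown noise level}\label{AppGamma}

Run the forecaster of Theorem~\ref{ThmAlg} for every multiple $\gamma'$ of $n^{-4}$ in $(0,\frac12]$, and combine the forecasts by exponential weights. The bound~\eqref{EqnEW} holds for arbitrary experts, so this adds $O(\log n)$ to the risk of each of them. Some $\gamma'$ is within $n^{-4}$ of $\gamma$. For a given ranking and season, the laws of the outcomes under $\gamma$ and $\gamma'$ are then within $n^{-2}$ in total variation. The total loss is at most $n^2$, and it changes by at most $n^{-2}$ when $\gamma$ is replaced by $\gamma'$. The expected losses under the two values therefore differ by $O(1)$. The constant $C_{\gamma'}$ in our proof is bounded for $\gamma'$ near $\gamma$, so Theorem~\ref{ThmAlg} holds for a single forecaster that is not told $\gamma$.

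\end{document}
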